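\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}[theorem]{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}

\title{Order-Optimal Error Bounds for\\ Safe Multi-Task Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-task Bayesian optimization saves experiments on a system by evaluating cheap models of it. If the correlation between system and models is unknown, safety requires enlarging the scaling factor $\beta$ of the Gaussian process uniform error bound. The enlarged factors in the literature can grow linearly in the number $n$ of evaluations, even if only the models have been evaluated. We prove that, under arbitrary adaptive sampling on a finite domain $\X$, a factor of order
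\[
\beta+\min\{d_n,\ (1+d_n^{(1)})\log(|\X|n)\}
\]
suffices for the system. Here $d_n$ is the effective dimension of all evaluations and $d_n^{(1)}$ that of the system evaluations alone. The bound in terms of $d_n$ holds for all tasks and on general domains. A lower bound for arbitrary estimators shows that this order is optimal in the worst case. For regular hyperpriors, the underlying band also lies inside every posterior credible interval of polynomially smaller failure probability. Finally, we give a safe optimization algorithm in whose sample complexity the uncertainty of the posterior mean contributes only a term polylogarithmic in the information gain.
\end{abstract}

\section{Introduction}
Bayesian optimization (BO) searches for the minimum of an expensive function by fitting a Gaussian process (GP) to noisy evaluations and letting the fit select the next experiment. Often the system of interest (the main task) comes with simulators (the supplementary tasks) that are much cheaper to run. The multi-task GP of \citet{Bonilla2007} couples these sources through a correlation matrix, and \citet{Swersky2013} used it to accelerate BO. The matrix must be learned from data, which is difficult at realistic budgets \citep{Hvarfner2026}.

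On a physical system some inputs must never be tried. Safe BO \citep{Sui2015} therefore admits only inputs that are certified by a uniform error bound $|f-\mu|\le\beta^{1/2}\sigma$, as provided for known hyperparameters by \citet{Srinivas2010} and \citet{Lederer2019}. \citet{Capone2022} made such bounds robust to unknown lengthscales. \citet{Luebsen2024} did the same for the correlation matrix, and their main theorem replaces $\beta$ by
\begin{equation}\label{eq:old}
\bar\beta=\big(\gamma\beta^{1/2}+2\lambda\|y\|/s\big)^2 .
\end{equation}
Here $y$ collects all $n$ observations, $s^2$ is the noise variance, and $\gamma,\lambda\ge1$ measure the extent of a credible set of matrices. The second term covers the error of the posterior mean and makes $\bar\beta$ grow linearly in $n$. The best refinement we know of is
\begin{equation}\label{eq:nu}
\bar\beta=\big(\gamma\beta^{1/2}+\nu\big)^2 ,
\end{equation}
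due to \citet{Luebsen2025} and extended to linear models of coregionalization by \citet{Luebsen2026}. Here $\nu^2$ is the maximum, over the credible set, of the squared distance between two posterior means in the reproducing kernel Hilbert space (RKHS) plus their scaled squared differences on the data. As Section~\ref{sec:bench} shows, $\nu^2$ can be of order $n$ before the main task has been evaluated once. With either factor, running the simulators more often can thus weaken the safety certificate. \citet{Luebsen2024} name less conservative bounds for the main task as a goal for future work.

Unknown hyperparameters have also been studied with regret as the objective. \citet{Ziomek2025} and \citet{Margraf2026} use the extreme confidence bounds over a finite set of surviving priors. Closest in technique is \citet{Wang2026}, who analyzes single-task BO with maximum likelihood estimates of two Mat\'ern parameters. That work controls the effect of a wrong covariance scale on the posterior mean by a sensitivity term, and it bounds the cumulative prediction error by $O(\log^4n)$. In the frequentist setting, \citet{Lattimore2023} showed that adaptive sampling forces confidence intervals to widen with the dimension. In the Bayesian setting with a known prior, adaptive sampling costs nothing.

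\paragraph{Contribution}
We determine the worst-case order of the robust scaling factor. Theorem~\ref{thm:main} gives a bound that is never wider than \eqref{eq:old} or \eqref{eq:nu} on the same credible set, and shows that its factor is governed by the effective dimension. For the main task, the supplementary evaluations enter only through $\log n$. Theorem~\ref{thm:lower} proves that neither rate can be improved, already when the hyperprior has just two atoms. Proposition~\ref{prop:opt} adds a near-optimality statement for each individual data set. Finally, we adapt an argument of \citet{Wang2026}, replacing $\log n$ by the logarithm of the information gain, and obtain a convergence guarantee for safe multi-task BO.

\section{Fundamentals}
Let $\X$ be the input domain, $u$ the number of tasks and $\Z=\X\times\{1,\dots,u\}$. We write $f(x,t)=f_t(x)$, where $f_1$ is the main task. A sampling rule selects $z_i\in\Z$ as a measurable function of the data $\D_{i-1}=(z_j,y_j)_{j<i}$ and observes $y_i=f(z_i)+\epsilon_i$. The $\epsilon_i\sim\mathcal N(0,s^2)$, $s>0$, are independent of each other and of $f$. Randomized rules are covered by conditioning on their seed. If $\X$ is infinite, events that involve all inputs are assumed to be measurable. Norms are Euclidean for vectors and spectral for matrices, and $\Phi$ is the standard normal distribution function.

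\subsection{Multi-Task Gaussian Processes}
Fix a kernel $k$ with $k(x,x)\le1$. For a symmetric $u\times u$ matrix $\Sigma$, put
\[
k_\Sigma((x,t),(x',t'))=\Sigma_{tt'}k(x,x') .
\]
Let $K_\Sigma$ be its Gram matrix on $Z=(z_1,\dots,z_n)$. For positive definite $\Sigma$, let $A_\Sigma=K_\Sigma+s^2I$ and $\alpha_\Sigma=A_\Sigma^{-1}y$, and let $\PP_\Sigma$ be the law of the experiment when $f\sim\mathcal{GP}(0,k_\Sigma)$. For every sampling rule, the posterior of $f(z)$ under $\PP_\Sigma$ is Gaussian with mean and variance
\[
\mu_{\Sigma,n}(z)=k_\Sigma(z,Z)\alpha_\Sigma,\qquad
\sigma^2_{\Sigma,n}(z)=k_\Sigma(z,z)-k_\Sigma(z,Z)A_\Sigma^{-1}k_\Sigma(Z,z).
\]
The RKHS norm of the mean is $m_n(\Sigma)=(\alpha_\Sigma^TK_\Sigma\alpha_\Sigma)^{1/2}$.

We measure the size of a data set in the reference model $\Sigma=bI$, where $b$ is an upper bound on the eigenvalues of the matrices considered. This model has independent tasks and is marked by the subscript $b$. The effective dimension and (twice) the information gain are
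\[
d_n=\tr(K_bA_b^{-1}),\qquad \Gamma_n=\log\det(A_b/s^2).
\]
We write $d_n^{(1)}$ and $\Gamma_n^{(1)}$ when only the main-task evaluations are used. With $V=b+s^2$ and $0\prec\Sigma\preceq bI$,
\begin{equation}\label{eq:basic}
\tr(K_\Sigma A_\Sigma^{-1})\le d_n\le\min\{n,\Gamma_n\},\qquad
\sum_{i\le n}\sigma_{b,i-1}^2(z_i)\le V\Gamma_n .
\end{equation}
Indeed, $\tr(K_\Sigma A_\Sigma^{-1})=n-s^2\tr A_\Sigma^{-1}$ is monotone in $\Sigma$. The other claims follow from $\log(1+x)\ge x/(1+x)$ and $\Gamma_n=\sum_i\log(1+\sigma^2_{b,i-1}(z_i)/s^2)$.

All our upper bounds also hold for the linear model of coregionalization $\sum_h\Sigma^{[h]}k_h$ with $\sum_hk_h(x,x)\le1$. One takes $\Sigma$ to be the block diagonal matrix of the $\Sigma^{[h]}$. The proofs use only that $\Sigma\mapsto k_\Sigma$ is linear and preserves positive semidefiniteness, and that $k_b$ makes the tasks independent with variances at most $b$.

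\subsection{Learning the Correlation Matrix}
Under $\PP_\Sigma$, the observations have density
\[
L_n(\Sigma)=\mathcal N(y;0,A_\Sigma)=\prod_{i\le n}\mathcal N\big(y_i;\ \mu_{\Sigma,i-1}(z_i),\ \sigma^2_{\Sigma,i-1}(z_i)+s^2\big).
\]
For a hyperprior $\Pi$ with support $\K$, the evidence is $\bar L_n=\int L_n\,d\Pi$, and the posterior has density $L_n/\bar L_n$ with respect to $\Pi$. Given $\delta\in(0,1)$, we work with the nonempty set
\begin{equation}\label{eq:set}
\C_n=\{\Sigma\in\K: L_n(\Sigma)\ge\delta\bar L_n\}.
\end{equation}
This is the mixture confidence sequence of \citet{Robbins1970}; see also \citet{WaudbySmith2020}. We repeatedly use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $1/\delta$ with probability at most $\delta$.

\section{Sharp Uniform Error Bounds for Unknown Task Correlation}
Our setting is Bayesian and, as in \citet{Luebsen2026}, the hyperprior has compact support.

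\begin{assum}\label{ass}
The true matrix $\Sigma_*$ is drawn from $\Pi$, and given $\Sigma_*$ the experiment has law $\PP_{\Sigma_*}$. The support $\K$ lies in $\B=\{\Sigma:aI\preceq\Sigma\preceq bI\}$ for some $0<a\le b$. For each $n$, a scaling function $\beta_n(\cdot)$ and a number $\rho_n\in(0,1)$ are known such that, for all $\Sigma\in\K$,
\begin{equation}\label{eq:known}
\PP_\Sigma\big(|f(z)-\mu_{\Sigma,n}(z)|\le\beta_n^{1/2}(\Sigma)\,\sigma_{\Sigma,n}(z)\ \ \forall z\in\Z\ \big|\ \D_n\big)\ge1-\rho_n .
\end{equation}
\end{assum}

On a finite domain, $\beta_n(\Sigma)=2\log(|\Z|/\rho_n)$ satisfies \eqref{eq:known}. Any hyperprior on positive definite matrices gives mass at least $1-\delta$ to some $\B$. It can be replaced by its conditioning on $\B$, which adds $\delta$ to the unconditional failure probabilities below.

We write $\PP$ for the joint law, $\kappa=b/a$, and $p$ for the dimension of the affine hull of $\K$. For matrices with unit diagonal, $p\le u(u-1)/2$. The letter $C$ denotes constants that depend only on $p,a,b,s$. In particular, they do not depend on the kernel, the domain or the sampling rule. By the usual volume argument, $\K$ has for every $r>0$ a subset $\mathcal N$ with
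\begin{equation}\label{eq:net}
|\mathcal N|\le(1+2\kappa/r)^p,\qquad \min_{\Sigma^\circ\in\mathcal N}\|\Sigma-\Sigma^\circ\|\le ar\quad\forall\,\Sigma\in\K .
\end{equation}

Following \citet{Luebsen2024}, let $h(\Sigma',\Sigma)$ be the largest eigenvalue of $\Sigma'^{-1}\Sigma$. Put
\[
\theta(\Sigma,\Sigma')=\max\{h(\Sigma,\Sigma'),h(\Sigma',\Sigma)\},\qquad
\omega=\theta^{1/2}-\theta^{-1/2},\qquad
M_n=\max_{\Sigma\in\B}m_n(\Sigma).
\]
The first lemma compares two posteriors on the same data. Part (i) is the variance comparison of \citet{Luebsen2024}.

\begin{lemma}\label{lem:compare}
For positive definite $\Sigma,\Sigma'$, any data and any $z\in\Z$:
\begin{enumerate}
\item[(i)] $\sigma^2_{\Sigma,n}(z)\le\max\{1,h(\Sigma',\Sigma)\}\,\sigma^2_{\Sigma',n}(z)$.
\item[(ii)] $|\mu_{\Sigma,n}(z)-\mu_{\Sigma',n}(z)|\le\omega(\Sigma,\Sigma')\,m_n(\Sigma')\,\sigma_{\Sigma,n}(z)$.
\item[(iii)] $m_n(\Sigma)^2\le\theta(\Sigma,\Sigma')\,m_n(\Sigma')^2$.
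\item[(iv)] If $\Sigma,\Sigma'\in\B$ and $\|\Sigma-\Sigma'\|\le ar$, then $\theta\le1+r$, $\omega\le r$ and
\[
|\log L_n(\Sigma)-\log L_n(\Sigma')|\le r(M_n^2+d_n)/2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:compare}.\end{proof}

By (ii), the relevant quantity is the norm of the posterior mean. Unlike $\|y\|$, it grows only with the effective dimension, however the data were selected.

\begin{lemma}\label{lem:norm}
Under Assumption~\ref{ass}, with probability at least $1-\delta$,
\[
M_n^2\le\kappa\big(2d_n+4\log(1/\delta)\big)\qquad\text{for all }n .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:norm}.\end{proof}

The quantity $d_n$ still counts the supplementary evaluations. To remove them, we compare all plausible posterior means with $\mu_{b,n}(\cdot,1)$, which uses main-task data only. The usual single-task bound does not apply to this estimator, because the simulators may have steered the main-task inputs towards atypical values of $f_1$. The next lemma bounds the resulting selection bias.

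\begin{lemma}\label{lem:select}
Let $\X$ be finite, $\Sigma\in\B$, $n\ge1$ and $\eta\in(0,1)$. With $\PP_\Sigma$-probability at least $1-\eta$,
\begin{equation}\label{eq:select}
|f_1(x)-\mu_{b,n}(x,1)|\le t_n(\eta)\,\sigma_{b,n}(x,1)\qquad\forall x\in\X,
\end{equation}
where
\[
t_n(\eta)^2=4(1+d_n^{(1)})\log(2|\X|)+2d_n^{(1)}\big(1+\log(1+nb/s^2)\big)+8\log(2/\eta).
\]
If the times and inputs of the main-task evaluations are fixed in advance, $d_n^{(1)}$ may be replaced by $0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:select}.\end{proof}

We can now define the bound. Let $\beta_n=\sup_{\Sigma\in\C_n}\beta_n(\Sigma)$, and let $I_n(z)=[I_n^-(z),I_n^+(z)]$ be the smallest closed interval that contains $\mu_{\Sigma,n}(z)\pm\beta_n^{1/2}\sigma_{\Sigma,n}(z)$ for all $\Sigma\in\C_n$. At each time $n$, select any $\Sigma_0,\Sigma'\in\C_n$ for inference, possibly depending on the data, and put
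\[
\gamma_n^2=\max_{\Sigma\in\C_n}h(\Sigma',\Sigma),\qquad
\omega_n=\max_{\Sigma\in\C_n}\omega(\Sigma,\Sigma_0),\qquad
\Delta_n(z)=\max_{\Sigma\in\C_n}|\mu_{\Sigma,n}(z)-\mu_{\Sigma_0,n}(z)| .
\]
The envelope $I_n$ is implicit in the arguments of \citet{Capone2022} and \citet{Luebsen2024}, and its validity is easy to show. The substance of the following theorem is the size of $\Delta_n$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let the sampling rule be arbitrary.
\begin{enumerate}
\item[(a)] For each $n$, conditionally on $\D_n$, with probability at least $(1-\delta)(1-\rho_n)$ all $z\in\Z$ satisfy $f(z)\in I_n(z)$, and hence
\[
|f(z)-\mu_{\Sigma_0,n}(z)|\le\gamma_n\beta_n^{1/2}\sigma_{\Sigma',n}(z)+\Delta_n(z).
\]
With probability at least $1-\delta-\sum_n\rho_n$, this holds for all $n$ at once.
\end{enumerate}
Moreover, with probability at least $1-4\delta$, the following hold for all $n\ge1$.
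\begin{enumerate}
\item[(b)] For all $z\in\Z$,
\[
\Delta_n(z)^2\le\kappa\gamma_n^2\omega_n^2\big(2d_n+4\log(1/\delta)\big)\,\sigma^2_{\Sigma',n}(z).
\]
\item[(c)] If $\X$ is finite, then for all $x\in\X$,
\[
\Delta_n(x,1)^2\le C\big((1+d_n^{(1)})\log(2|\X|n)+\log(1/\delta)\big)\,\sigma^2_{\Sigma',n}(x,1).
\]
If the times and inputs of the main-task evaluations are fixed in advance, $d_n^{(1)}$ may be replaced by $0$.
\item[(d)] With $\Lambda_n=\log\big((3+\Gamma_n)/\delta\big)$,
\[
\sum_{i\le n}\min\{1,\Delta_{i-1}(z_i)^2\}\le C\Lambda_n^{p+2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:set}, the posterior mass of $\K\setminus\C_n$ is at most $\delta$. Integrating \eqref{eq:known} over $\C_n$ gives the coverage of $I_n$, and Lemma~\ref{lem:compare}(i) gives the displayed inequality. Given $\Sigma_*$, the ratio $\bar L_n/L_n(\Sigma_*)$ is a martingale that starts at $1$. Hence $\Sigma_*\in\C_n$ for all $n$ with probability at least $1-\delta$, and a union bound over \eqref{eq:known} gives the last claim.

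(b) On the event $E$ of Lemma~\ref{lem:norm}, this follows from Lemma~\ref{lem:compare}(i) and (ii).

(c) The idea is that a matrix can remain in $\C_n$ only on data that are not too unlikely under its own law. Fix $n$ and let $G=\kappa(2n+4\log(1/\delta))$. Take a net $\mathcal N$ from \eqref{eq:net} with $r=1/G$, and set
\[
\eta=\frac{\delta^2}{2\mathrm e\,n(n+1)|\mathcal N|},\qquad\text{so that}\qquad \log(2/\eta)\le C\log(2n/\delta).
\]
For $\Sigma^\circ\in\mathcal N$, let $F(\Sigma^\circ)$ be the event that some $x$ satisfies
\[
|\mu_{\Sigma^\circ,n}(x,1)-\mu_{b,n}(x,1)|>t_n(\eta)\,\sigma_{b,n}(x,1).
\]
This event depends on $\D_n$ only. Under $\PP_{\Sigma^\circ}$, the posterior of $f_1(x)$ is symmetric about $\mu_{\Sigma^\circ,n}(x,1)$. On $F(\Sigma^\circ)$, the bound \eqref{eq:select} therefore fails with conditional probability at least $1/2$, and Lemma~\ref{lem:select} gives $\PP_{\Sigma^\circ}(F(\Sigma^\circ))\le2\eta$. Under $\PP$ the observations have density $\bar L_n$, so
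\[
\PP\big(F(\Sigma^\circ)\cap\{L_n(\Sigma^\circ)\ge\delta\bar L_n/\mathrm e\}\big)\le\frac{\mathrm e}{\delta}\,\PP_{\Sigma^\circ}(F(\Sigma^\circ))\le\frac{\delta}{n(n+1)|\mathcal N|}.
\]
The union of these events over all $\Sigma^\circ$ and $n$ has probability at most $\delta$.

Suppose that none of them occurs and that $E$ holds, so that $M_n^2,d_n\le G$. Let $\Sigma\in\C_n$ and let $\Sigma^\circ$ be a nearest net point. Lemma~\ref{lem:compare}(iv) gives $L_n(\Sigma^\circ)\ge\delta\bar L_n/\mathrm e$, so $F(\Sigma^\circ)$ does not occur. Parts (i), (ii) and (iv) of that lemma also give $|\mu_{\Sigma,n}-\mu_{\Sigma^\circ,n}|\le M_n\sigma_{b,n}/G\le\sigma_{b,n}$. Thus
\[
|\mu_{\Sigma,n}(x,1)-\mu_{b,n}(x,1)|\le(t_n(\eta)+1)\,\sigma_{b,n}(x,1)\qquad\forall x\in\X,\ \Sigma\in\C_n .
\]
Since $\sigma_{b,n}^2\le\kappa\sigma^2_{\Sigma',n}$, we obtain $\Delta_n(x,1)\le2\sqrt\kappa\,(t_n(\eta)+1)\,\sigma_{\Sigma',n}(x,1)$, which is (c).

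(d) See Appendix~\ref{app:cum}. That proof uses $E$ and excludes two further events of probability at most $\delta$ each.
\end{proof}

To compare with \eqref{eq:old} and \eqref{eq:nu}, write (a) for the main task as $|f_1-\mu_{\Sigma_0,n}|\le\bar\beta_n^{1/2}\sigma_{\Sigma',n}$. For finite $\X$ and fixed $\delta$, parts (b) and (c) give, with the convention $0/0=0$,
\begin{equation}\label{eq:new}
\bar\beta_n=\Big(\gamma_n\beta_n^{1/2}+\max_x\frac{\Delta_n(x,1)}{\sigma_{\Sigma',n}(x,1)}\Big)^2
=O\Big(1+\beta_n+\min\big\{d_n,\,(1+d_n^{(1)})\log(2|\X|n)\big\}\Big).
\end{equation}
The conditional statement in (a) holds for any set of posterior mass at least $1-\delta$ in place of $\C_n$, and it does not need compact support. The terms $2\lambda\|y\|/s$ and $\nu$ are upper bounds on $\Delta_n/\sigma_{\Sigma',n}$. On a common credible set, \eqref{eq:new} is therefore never larger than \eqref{eq:old} or \eqref{eq:nu}. The constants $C$ serve the analysis only, since $I_n$ and $\bar\beta_n$ are computed from the data.

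Could a different construction be much narrower than $I_n$ on some data set? If the hyperprior has no thin regions, this is possible only through the choice of confidence level.

\begin{proposition}\label{prop:opt}
In addition to Assumption~\ref{ass}, suppose that $\Pi\{\tilde\Sigma:\|\tilde\Sigma-\Sigma\|\le ar\}\ge c\,r^p$ for some $c>0$, all $\Sigma\in\K$ and all $r\in(0,1]$. Let $H=1+M_n^2+d_n+\beta_n$. For any data and any $z$, every closed interval $J$ with
\[
\PP(f(z)\notin J\mid\D_n)<\tfrac12\,c\,\delta H^{-p}\,\Phi\big(-\sqrt{\beta_n+3}\big)
\]
contains $I_n(z)$.
\end{proposition}

\begin{proof}
Suppose that $\sup J<\mu_{\Sigma,n}(z)+\beta_n^{1/2}\sigma_{\Sigma,n}(z)$ for some $\Sigma\in\C_n$. The lower endpoint is treated symmetrically. Let $U$ be the set of $\tilde\Sigma\in\K$ within distance $a/H$ of $\Sigma$. By Lemma~\ref{lem:compare}(iv), $U$ has posterior mass at least $\mathrm e^{-1/2}\delta cH^{-p}$. For $\tilde\Sigma\in U$, parts (i), (ii) and (iv) give
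\[
\sup J<\mu_{\tilde\Sigma,n}(z)+(\beta_n^{1/2}+\zeta)\,\sigma_{\tilde\Sigma,n}(z),\qquad \zeta=(M_n+\beta_n^{1/2}/2)/H .
\]
We have $\zeta\le1$ and $\zeta\beta_n^{1/2}\le(M_n^2/2+\beta_n)/H\le1$, so $(\beta_n^{1/2}+\zeta)^2\le\beta_n+3$. Hence $\PP_{\tilde\Sigma}(f(z)\notin J\mid\D_n)\ge\Phi(-\sqrt{\beta_n+3})$. Integrating over $U$ contradicts the hypothesis on $J$.
\end{proof}

The condition on $\Pi$ holds for any density bounded below on a convex $\K$. An example is the Lewandowski--Kurowicka--Joe prior used by \citet{Luebsen2024}, restricted to $\Sigma\succeq aI$. For $\beta_n=2\log(|\Z|/\rho_n)$ and on the event of Lemma~\ref{lem:norm}, the threshold is at least an inverse polynomial in $|\Z|$, $1/\rho_n$, $1/\delta$ and $1+d_n$.

\section{Safe Multi-Task Bayesian Optimization}
We now minimize $f_1$ over a finite set $\X$ of vectors, subject to $f_1(x)\le T$ at every main-task evaluation. The supplementary tasks are unconstrained. As in \citet{Sui2015}, a nonempty initial safe set $\mathcal S^{\rm init}$ and a Lipschitz constant $\ell$ are given. Take $\rho_n=\rho/((n+1)(n+2))$ and $\beta_n=2\log(|\Z|/\rho_n)$, and define
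\[
\mathcal S_n=\mathcal S^{\rm init}\cup\{x: I_n^+(x',1)+\ell\|x-x'\|\le T\text{ for some }x'\in\X\}.
\]
For an accuracy $\varepsilon\in(0,1]$, the reachable set $\mathcal R_\varepsilon$ is the smallest superset of $\mathcal S^{\rm init}$ that contains $x$ whenever it contains some $x'$ with $f_1(x')+\varepsilon+\ell\|x-x'\|\le T$.

\medskip
\noindent\textbf{Algorithm 1} (safe optimization with the envelope $I_n$)
\begin{enumerate}
\item Evaluate the supplementary tasks at arbitrary inputs, up to a fixed number of times.
\item Update $\C_n$, $I_n$ and $\mathcal S_n$.
\item If $I_n(x,1)$ is longer than $\varepsilon$ for some $x\in\mathcal S_n$, evaluate the main task at any such $x$ and go to step 1. Otherwise return a minimizer $\hat x$ of $I_n^+(\cdot,1)$ over $\mathcal S_n$.
\end{enumerate}

\begin{corollary}\label{cor:safe}
Let Assumption~\ref{ass} hold. Outside an event of probability at most $5\delta+\rho$, the following is true whenever $f_1$ is $\ell$-Lipschitz and at most $T$ on $\mathcal S^{\rm init}$. All main-task evaluations are safe, the algorithm stops, and $f_1(\hat x)\le\min_{\mathcal R_\varepsilon}f_1+\varepsilon$. The number $n_1$ of main-task evaluations among the first $n$ evaluations satisfies
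\[
n_1\varepsilon^2\le8\beta_n\sum_{i\le n,\ z_i\text{ main}}\ \max_{\Sigma\in\C_{i-1}}\sigma^2_{\Sigma,i-1}(z_i)+C\Lambda_n^{p+2}
\le8V\beta_n\Gamma_n^{(1)}+C\Lambda_n^{p+2}.
\]
\end{corollary}

\begin{proof}
Work on the events of Theorem~\ref{thm:main}. Safety follows from (a) and the definition of $\mathcal S_n$. At a main-task evaluation,
\[
\varepsilon<2\Delta_{i-1}(z_i)+2\beta_n^{1/2}\max_{\Sigma\in\C_{i-1}}\sigma_{\Sigma,i-1}(z_i).
\]
As $\varepsilon\le1$, this remains true with $\Delta_{i-1}(z_i)$ truncated at $1$. Squaring, summing and applying (d) gives the first inequality. The second follows from Lemma~\ref{lem:compare}(i) and from \eqref{eq:basic} applied to the main task. On a finite domain the right-hand side is polylogarithmic in $n$, while $n_1$ grows linearly in $n$. So the algorithm stops.

At that time $I_n^+(x,1)\le f_1(x)+\varepsilon$ on $\mathcal S_n$. Hence $\mathcal S_n$ has the closure property that defines $\mathcal R_\varepsilon$ and contains it. For $x\in\mathcal R_\varepsilon$, we get $f_1(\hat x)\le I_n^+(\hat x,1)\le I_n^+(x,1)\le f_1(x)+\varepsilon$.
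\end{proof}

No such guarantee is possible with \eqref{eq:old}, because that band does not contract. We have $\sigma^2_{\Sigma',n}(z)\ge s^2k_{\Sigma'}(z,z)/(s^2+nb)$, and $\liminf\|y\|^2/n\ge s^2$ almost surely. Its half-width is therefore asymptotically at least $2s(k_{\Sigma'}(z,z)/b)^{1/2}$.

\section{An Analytical Benchmark}\label{sec:bench}
We study a problem with two simulators, of which exactly one is informative. Its first stage separates \eqref{eq:new} from the earlier factors. Its second stage shows that \eqref{eq:new} cannot be improved.

Fix integers $D\ge32$ and $g\ge1$, and let $N=5Dg$, $u=3$ and $s=1$. For $\tau\in\{2,3\}$, let $\Sigma^{(\tau)}$ be the identity matrix with the entries $(1,\tau)$ and $(\tau,1)$ changed to $1/2$. The hyperprior is uniform on these two matrices, so $a=1/2$, $b=3/2$ and $p=1$. The kernel is $k(x,x')=x^Tx'$ on $\mathbb R^{1+2Dg}$. Thus $f_t(x)=c_t^Tx$, where the coordinates of $(c_1,c_2,c_3)$ are independent $\mathcal N(0,\Sigma^{(\tau)})$ triples.

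Let $x_0$ be the first basis vector. Split the other coordinates into groups $(j,l)$ of size $g$, with $j\le D$ and $l\in\{1,2\}$. A \emph{pattern} of a group is a vector with entries $\pm1/g$ on that group and zeros elsewhere. The domain $\X$ consists of the origin, the basis vectors, and all points
\[
(x_0+o_1\cos\varphi+o_2\sin\varphi)/\sqrt2 ,
\]
where $\varphi\in(2\pi/N)\mathbb Z$ and $o_1,o_2$ are patterns of $(j,1),(j,2)$ for a common $j$. Then $k(x,x)\le1$ on $\X$ and $|\X|\le4^gN^2$.

\paragraph{Stage 1}
Evaluate tasks 2 and 3 once at every basis vector other than $x_0$. Collect the results in vectors $Y_2,Y_3$, with zero in the coordinate of $x_0$, and let $W=Y_2-Y_3$. Under both matrices the observations are independent $\mathcal N(0,2)$ variables. Hence every credible set with $\delta<1/2$ contains both matrices.

Take $g=1$, so that $n=4D$ evaluations have been made. The two posterior means of $c_1$ are $Y_2/4$ and $Y_3/4$. For any $\Sigma'$ with unit diagonal, the RKHS norm of a vector-valued function is at least that of its first component. The two posterior means are therefore at RKHS distance at least $\|W\|/4$, and the triangle inequality gives $\nu\ge\|W\|/8$. Since $\|W\|^2/n\to2$ in probability, the factor \eqref{eq:nu} is at least $(1-o(1))\,n/32$. The factor \eqref{eq:old} is also at least of order $n$. In contrast, $d_n^{(1)}=0$, and \eqref{eq:new} is $O(\log n)$.

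\paragraph{Stage 2}
Let $o_{jl}$ be the pattern of $(j,l)$ that has the signs of $W$, and let $R_j=(o_{j1}^TW,\ o_{j2}^TW)$. Call $j$ \emph{good} if $\|R_j\|\ge1$. For good $j$, the function $\varphi\mapsto R_{j1}\cos\varphi+R_{j2}\sin\varphi$ takes the value $1$ and is $\|R_j\|$-Lipschitz. So there is a grid angle for which $v_j=o_{j1}\cos\varphi+o_{j2}\sin\varphi$ satisfies
\begin{equation}\label{eq:round}
|v_j^TW-1|\le\pi\|R_j\|/N,\qquad \|v_j\|^2=1/g .
\end{equation}
Using the first such angle, evaluate the main task $g$ times at $(x_0+v_j)/\sqrt2$. For each $j$ that is not good, evaluate it $g$ times at the origin. The total is then $N$ evaluations, and $d_N^{(1)}\le D$ because at most $D$ distinct nonzero main-task inputs occur.

By \eqref{eq:round}, exchanging the two hypotheses shifts all informative observations by nearly the same amount. A change in $f_1(x_0)$ has the same effect, so the data cannot separate the two.

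\begin{theorem}\label{thm:lower}
In this problem, let the estimate $\hat f$, the factor $\bar\beta$ and the correlation matrix $\Sigma'$ (with unit diagonal) be arbitrary functions of $\D_N$. Then
\[
\PP\big(|f_1(x_0)-\hat f|>\bar\beta^{1/2}\sigma_{\Sigma',N}(x_0,1)\big)+\PP\big(\bar\beta\ge N/3840\big)\ge0.4 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Any bound that holds at the single point $x_0$ with probability $0.9$ thus needs a factor of order $N$ with probability at least $0.3$. We always have $d_N\le N$, and for $g\ge\log D$ also $(1+d_N^{(1)})\log(2|\X|N)=O(Dg)=O(N)$. Hence neither term of the minimum in \eqref{eq:new} can be lowered by more than a constant factor, and in particular the logarithm cannot be removed.

With a known matrix, $\beta=O(g+\log D)$ would suffice. The mean term, which the experiments of \citet{Luebsen2024} omit, is therefore indispensable in general, even if only the main task has to be safe. By the last sentence of Theorem~\ref{thm:main}(c), this is an effect of adaptive sampling.

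\section{Conclusion and Outlook}
For an unknown correlation matrix, the worst-case order of the main-task scaling factor is given by \eqref{eq:new}. Evaluations of the simulators cost at most a logarithmic factor, whereas adaptively placed evaluations of the system cost their effective dimension. An optimizer that uses the pointwise envelope largely avoids this cost, since at the evaluated inputs the truncated squared mean errors sum to a polylogarithm of the information gain.

Several questions remain. Our constants are not optimized and deteriorate for nearly singular matrices, and we do not know whether the exponent in Theorem~\ref{thm:main}(d) must grow with $p$. Part (c) is proved for finite domains. The lower bound uses an input dimension that grows with $N$, so a fixed smooth kernel may admit a smaller factor. Finally, the guarantees assume that the extrema over $\C_n$ are computed exactly. Lemma~\ref{lem:compare} supplies Lipschitz constants for a certified grid search, but we have not tested an implementation.

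\appendix

\section{Proof of Lemma~\ref{lem:compare}}\label{app:compare}
We drop the index $n$. Extend $k_\Sigma$ bilinearly to finite linear combinations of symbols $[z]$, and identify $w\in\mathbb R^n$ with $\sum_iw_i[z_i]$. Completing the square gives
\begin{equation}\label{eq:var}
\sigma^2_\Sigma(z)=\min_w\big\{k_\Sigma([z]-w,[z]-w)+s^2\|w\|^2\big\},
\end{equation}
with minimizer $w_\Sigma=A_\Sigma^{-1}k_\Sigma(Z,z)$. Put $v_\Sigma=[z]-w_\Sigma$, so that $k_\Sigma(v_\Sigma,v_\Sigma)\le\sigma_\Sigma^2(z)$.

(i) This follows from \eqref{eq:var} and $\Sigma\preceq h(\Sigma',\Sigma)\Sigma'$.

(ii) Simultaneous diagonalization gives rank-one matrices $B_j\succeq0$ and numbers $\lambda_j\in[1/\theta,\theta]$ with $\Sigma'=\sum_jB_j$ and $\Sigma=\sum_j\lambda_jB_j$. Applying the Cauchy--Schwarz inequality to each $k_{B_j}$ and then to the sum over $j$ yields
\begin{align}
|k_{\Sigma\pm\Sigma'}(v,v')|&\le\sum_j|\lambda_j^{1/2}\pm\lambda_j^{-1/2}|\,\big(\lambda_jk_{B_j}(v,v)\big)^{1/2}k_{B_j}(v',v')^{1/2}\nonumber\\
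&\le(\theta^{1/2}\pm\theta^{-1/2})\,k_\Sigma(v,v)^{1/2}k_{\Sigma'}(v',v')^{1/2}.\label{eq:cs}
\end{align}
The definitions of $w_\Sigma$ and $\alpha_{\Sigma'}$ give
\[
k_\Sigma(v_\Sigma,\alpha_{\Sigma'})=s^2w_\Sigma^T\alpha_{\Sigma'},\qquad
k_{\Sigma'}(v_\Sigma,\alpha_{\Sigma'})=\mu_{\Sigma'}(z)-w_\Sigma^T(y-s^2\alpha_{\Sigma'}).
\]
Subtracting and using $w_\Sigma^Ty=\mu_\Sigma(z)$, we find
\begin{equation}\label{eq:id}
\mu_\Sigma(z)-\mu_{\Sigma'}(z)=k_{\Sigma-\Sigma'}(v_\Sigma,\alpha_{\Sigma'}).
\end{equation}
Now apply \eqref{eq:cs}.

(iii) Write $m=m(\Sigma)$ and $m'=m(\Sigma')$. We have $K_\Sigma\alpha_\Sigma-K_{\Sigma'}\alpha_{\Sigma'}=-s^2(\alpha_\Sigma-\alpha_{\Sigma'})$. Taking the inner product with $\alpha_\Sigma-\alpha_{\Sigma'}$ and using \eqref{eq:cs},
\[
m^2+m'^2\le k_{\Sigma+\Sigma'}(\alpha_\Sigma,\alpha_{\Sigma'})\le(\theta^{1/2}+\theta^{-1/2})\,mm' .
\]
This says $(m-\theta^{1/2}m')(m-\theta^{-1/2}m')\le0$, so $m\le\theta^{1/2}m'$.

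(iv) Let $S=\Sigma-\Sigma'$. Every $\tilde\Sigma$ on the segment between $\Sigma'$ and $\Sigma$ lies in $\B$, so $\pm S\preceq r\tilde\Sigma$. Hence $\theta\le1+r$ and $\omega\le\theta-1\le r$. The derivative of $\log L$ along the segment is
\[
\tfrac12\alpha_{\tilde\Sigma}^TK_S\alpha_{\tilde\Sigma}-\tfrac12\tr(A_{\tilde\Sigma}^{-1}K_S).
\]
By $\pm K_S\preceq rK_{\tilde\Sigma}$ and \eqref{eq:basic}, its absolute value is at most $r(M_n^2+d_n)/2$. \qed

\section{Proof of Lemma~\ref{lem:norm}}\label{app:norm}
Condition on $\Sigma_*$ and write $K=K_{\Sigma_*}$ and $A=A_{\Sigma_*}$. The likelihood ratio $L_n(2\Sigma_*)/L_n(\Sigma_*)$ is a martingale that starts at $1$. Its logarithm is
\[
\tfrac12y^T\big(A^{-1}-(A+K)^{-1}\big)y-\tfrac12\log\det(I+KA^{-1}).
\]
For an eigenvalue $\lambda$ of $K$,
\[
\frac1{\lambda+s^2}-\frac1{2\lambda+s^2}\ge\frac{\lambda}{2(\lambda+s^2)^2},
\]
so the first term is at least $m_n(\Sigma_*)^2/4$. Also $\log\det(I+KA^{-1})\le\tr(KA^{-1})\le d_n$. By Ville's inequality, with probability at least $1-\delta$,
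\[
m_n(\Sigma_*)^2/4-d_n/2\le\log(1/\delta)\qquad\text{for all }n.
\]
Since $\theta\le\kappa$ on $\B$, Lemma~\ref{lem:compare}(iii) gives $M_n^2\le\kappa\,m_n(\Sigma_*)^2$. \qed

\section{Proof of Lemma~\ref{lem:select}}\label{app:select}
In this proof $k_b$ denotes the reference kernel restricted to the main task. Let $X$ list the $n_1$ main-task inputs and $\epsilon$ their noises. Put $K=k_b(X,X)$, $w=(K+s^2I)^{-1}k_b(X,x)$ and $\sigma=\sigma_{b,n}(x,1)$. Then
\begin{equation}\label{eq:split}
f_1(x)-\mu_{b,n}(x,1)=\big(f_1(x)-w^Tf_1(X)\big)-w^T\epsilon .
\end{equation}
If the main-task evaluations are fixed in advance, this is a centered Gaussian variable, with variance at most $\sigma^2$ by \eqref{eq:var}. A union bound over $x$ then proves the last claim of the lemma. In general we treat the two terms separately.

\paragraph{The signal term}
We bound this term for all designs at once. For $S\subset\X$ with invertible Gram matrix $K_S$, including $S=\emptyset$, consider the noiseless interpolation error and its variance in the reference model,
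\[
r_S(x)=f_1(x)-k_b(x,S)K_S^{-1}f_1(S),\qquad
\varsigma_S^2(x)=k_b(x,x)-k_b(x,S)K_S^{-1}k_b(S,x).
\]
Under $\PP_\Sigma$, the variable $r_S(x)$ is centered Gaussian with variance at most $\varsigma_S^2(x)$. Let $q_j=2(j+1)\log(2|\X|)+2\log(2/\eta)$. There are at most $|\X|^{j+1}$ pairs $(S,x)$ with $|S|=j$, and $\sum_{j\ge0}|\X|^{j+1}\mathrm e^{-q_j/2}=\eta/2$. So with probability at least $1-\eta/2$,
\begin{equation}\label{eq:all}
|r_S(x)|\le q_{|S|}^{1/2}\,\varsigma_S(x)\qquad\text{for all $S$ and $x$.}
\end{equation}

Next we use that regression with noise is an average of noiseless interpolations over a determinantal random subset \citep{Mutny2020,Fanuel2021}. We include the derivation because $K$ may be singular. For subsets $S$ of the index set $\{1,\dots,n_1\}$, let
\[
\varpi(S)=\frac{s^{2(n_1-|S|)}\det K_S}{\det(K+s^2I)} .
\]
Evaluating $\det(\lambda K+s^2I)=\sum_S\lambda^{|S|}s^{2(n_1-|S|)}\det K_S$ and its derivative at $\lambda=1$ gives
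\[
\sum_S\varpi(S)=1,\qquad\sum_S\varpi(S)|S|=d_n^{(1)} .
\]
For a vector $c$ and a scalar $c_0$, multilinearity of the determinant gives
\[
\det\begin{pmatrix}K+s^2I&c\\k_b(x,X)&c_0\end{pmatrix}
=\sum_Ss^{2(n_1-|S|)}\det\begin{pmatrix}K_S&c_S\\k_b(x,S)&c_0\end{pmatrix}.
\]
Terms with singular $K_S$ vanish, because $K_Sv=0$ implies $k_b(x,S)v=0$ for a positive semidefinite kernel. In the other terms $S$ indexes distinct inputs and can be viewed as a subset of $\X$. Take Schur complements, once with $(c,c_0)=(f_1(X),f_1(x))$ and once with $(c,c_0)=(k_b(X,x),k_b(x,x))$. This yields
\[
f_1(x)-w^Tf_1(X)=\sum_S\varpi(S)\,r_S(x),\qquad \sigma^2=\sum_S\varpi(S)\,\varsigma_S^2(x).
\]
Since $q_j$ is affine in $j$, \eqref{eq:all} and the Cauchy--Schwarz inequality give
\[
\big(f_1(x)-w^Tf_1(X)\big)^2\le\sigma^2\sum_S\varpi(S)\,q_{|S|}
=\sigma^2\big(2(1+d_n^{(1)})\log(2|\X|)+2\log(2/\eta)\big).
\]

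\paragraph{The noise term}
Write $k_b(x,x')=\phi(x)^T\phi(x')$ with $\phi(x)\in\mathbb R^{|\X|}$. Let $\phi_i=\phi(x_i)$ if $z_i=(x_i,1)$, and $\phi_i=0$ otherwise, and put $\Xi=s^2I+\sum_{i\le n}\phi_i\phi_i^T$. Then
\[
w^T\epsilon=\phi(x)^T\Xi^{-1}\sum_i\phi_i\epsilon_i,\qquad \sigma^2=s^2\phi(x)^T\Xi^{-1}\phi(x).
\]
For predictable $\phi_i$ and conditionally $s$-sub-Gaussian $\epsilon_i$, Theorem~1 of \citet{Abbasi2011} states that, with probability at least $1-\eta/2$,
\[
\Big\|\Xi^{-1/2}\sum_i\phi_i\epsilon_i\Big\|^2\le s^2\big(\log\det(\Xi/s^2)+2\log(2/\eta)\big).
\]
Hence $(w^T\epsilon)^2\le\sigma^2(\Gamma_n^{(1)}+2\log(2/\eta))$ for all $x$. The eigenvalues $\lambda$ of $K/s^2$ are at most $nb/s^2$ and satisfy $\log(1+\lambda)\le\frac\lambda{1+\lambda}(1+\log(1+\lambda))$. Therefore $\Gamma_n^{(1)}\le d_n^{(1)}(1+\log(1+nb/s^2))$.

The square of \eqref{eq:split} is at most twice the sum of the two bounds, which is $t_n(\eta)^2\sigma^2$. \qed

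\section{Proof of Theorem~\ref{thm:main}(d)}\label{app:cum}
The three steps below follow the scheme of \citet[Theorem~3]{Wang2026}. Two points differ. We treat the whole credible set of an arbitrary hyperprior, and Lemma~\ref{lem:norm} lets us choose the resolution according to $\Gamma_n$ instead of $n$. Put
\[
e_i(\Sigma)=\mu_{\Sigma,i-1}(z_i)-\mu_{\Sigma_*,i-1}(z_i).
\]

\paragraph{Step 1: matrices in the credible set have predicted well}
For $j\ge1$, use \eqref{eq:net} to partition $\K$ into at most $N_j=(1+\kappa2^{j+2})^p$ Borel cells of diameter at most $a2^{-j}$. Fix a representative of each cell, and let $\delta_j=\delta2^{-j}/N_j$. Except with probability at most $\sum_jN_j\delta_j=\delta$, the level-$j$ cell of $\Sigma_*$ has prior mass at least $\delta_j$ for every $j$.

Two Gaussian densities $g_1,g_2$ whose means differ by $e$ and whose variances are at most $V$ satisfy $\int\sqrt{g_1g_2}\le\exp(-e^2/(8V))$. Given $\Sigma_*$, the exponential of the left-hand side of
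\begin{equation}\label{eq:hell}
\frac12\log\frac{L_l(\Sigma^\circ)}{L_l(\Sigma_*)}+\frac1{8V}\sum_{i\le l}e_i(\Sigma^\circ)^2\le\log\frac1{\delta_j}
\end{equation}
is therefore a supermartingale in $l$. By Ville's inequality, except with probability at most $\delta$, \eqref{eq:hell} holds for all $l$, all $j$ and all level-$j$ representatives $\Sigma^\circ$.

From now on we work on these two events and on $E$, and the argument is deterministic. Fix $n$ and let
\[
G=2+(2\kappa+V)\Gamma_n+4\kappa\log(1/\delta).
\]
Then $\log G\le C\Lambda_n$. By \eqref{eq:basic}, $G$ bounds $\sum_{i\le n}\sigma^2_{b,i-1}(z_i)$, and it bounds $M_l^2$ and $d_l$ for all $l\le n$. Take $j=\lceil\log_2G\rceil$. By Lemma~\ref{lem:compare}, two matrices $\Sigma,\Sigma^\circ$ in the same level-$j$ cell satisfy, for $l\le n$,
\[
|\log L_l(\Sigma)-\log L_l(\Sigma^\circ)|\le1,\qquad\sum_{i\le n}\big(e_i(\Sigma)-e_i(\Sigma^\circ)\big)^2\le1 .
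\]
Integrating over the cell of $\Sigma_*$ gives $\bar L_l\ge\mathrm e^{-1}\delta_jL_l(\Sigma_*)$. If $\Sigma\in\C_l$ has representative $\Sigma^\circ$, then $L_l(\Sigma^\circ)\ge\mathrm e^{-2}\delta\delta_jL_l(\Sigma_*)$. Inserting this into \eqref{eq:hell} and using $\delta\ge\delta_j$, we get
\begin{equation}\label{eq:past}
\sum_{i\le l}e_i(\Sigma)^2\le B:=2+16V\big(1+2\log(1/\delta_j)\big)\le C\Lambda_n\qquad\forall\,l\le n,\ \Sigma\in\C_l .
\end{equation}

\paragraph{Step 2: polynomial approximation}
We use the notation of Appendix~\ref{app:compare} for the data $\D_{i-1}$ and the point $z_i$. Let $|v|_b=k_b(v,v)^{1/2}$, $q=1-1/\kappa$, $S=bI-\Sigma$ and $Q=A_b^{-1}K_S$. For $\Sigma\in\B$ we have $0\preceq S\preceq qbI$, so $|k_S(v,v')|\le q|v|_b|v'|_b$. It follows that
\[
|Qw|_b^2\le(Qw)^TA_bQw=(Qw)^TK_Sw\le q\,|Qw|_b|w|_b ,
\]
that is, $|Qw|_b\le q|w|_b$. Iterate $\alpha_\Sigma=\alpha_b+Q\alpha_\Sigma$ in \eqref{eq:id}, applied to the pair $(bI,\Sigma)$. For every $J$,
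\[
\mu_\Sigma(z_i)=\mu_b(z_i)-\sum_{l=0}^{J-1}k_S(v_b,Q^l\alpha_b)-k_S(v_b,Q^J\alpha_\Sigma).
\]
All terms but the last form a polynomial of degree at most $J$ in $\Sigma$. Since $|\alpha_\Sigma|_b\le\sqrt\kappa\,M_{i-1}$, the last is at most $\sqrt\kappa\,q^{J+1}M_{i-1}\sigma_{b,i-1}(z_i)$ in absolute value.

Choose $J=\lceil\kappa\log(\sqrt\kappa\,G)\rceil$, so that $\sqrt\kappa\,q^{J+1}\le1/G$. We obtain polynomials $P_i$ of degree at most $J$ with
\begin{equation}\label{eq:approx}
\sum_{i\le n}\max_\K|e_i-P_i|^2\le1,\qquad\sum_{i\le n}\max_\K P_i^2\le2\kappa G^2+2\le4\kappa G^2 .
\end{equation}
The second bound uses $|e_i|\le\sqrt\kappa\,M_{i-1}\sigma_{b,i-1}(z_i)$, from Lemma~\ref{lem:compare}.

\paragraph{Step 3: an elliptical potential}
The polynomials of degree at most $J$, restricted to $\K$, form a space of dimension $F\le(J+1)^p\le C\Lambda_n^p$. Choose $F$ nodes in $\K$ that maximize the absolute determinant of the evaluation matrix of a basis. By Cramer's rule, the associated Lagrange functions $\psi=(\psi_1,\dots,\psi_F)$ are bounded by $1$ on $\K$. We have $P_i=c_i^T\psi$, where $c_i$ lists the values of $P_i$ at the nodes. Thus $\sum_i\|c_i\|^2\le4\kappa FG^2$.

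Let $\Psi_i=F^{-1}I+\sum_{l\le i}c_lc_l^T$, and let $\Sigma_i$ maximize $|e_i|$ over $\C_{i-1}$. By \eqref{eq:past} and \eqref{eq:approx},
\[
\psi(\Sigma_i)^T\Psi_{i-1}\psi(\Sigma_i)\le1+\sum_{l<i}P_l(\Sigma_i)^2\le2B+3 .
\]
The Cauchy--Schwarz inequality gives $P_i(\Sigma_i)^2\le(2B+3)\,c_i^T\Psi_{i-1}^{-1}c_i$. Now use $\min\{1,x\}\le2\log(1+x)$, the identity $1+c_i^T\Psi_{i-1}^{-1}c_i=\det\Psi_i/\det\Psi_{i-1}$, and the inequality of arithmetic and geometric means:
\[
\sum_{i\le n}\min\{1,P_i(\Sigma_i)^2\}\le2(2B+3)\log\frac{\det\Psi_n}{\det\Psi_0}\le2(2B+3)F\log(1+4\kappa FG^2)\le C\Lambda_n^{p+2}.
\]
Finally $\Delta_{i-1}(z_i)\le2|e_i(\Sigma_i)|$, and \eqref{eq:approx} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\paragraph{The posterior variance is small}
The nonzero coordinates of $W$ are independent $\mathcal N(0,4)$ variables, and $R_{jl}$ is the average of $g$ of their absolute values. Hence $\mathbb E\|R_j\|^2\le8$. The variable $(R_{j1}+R_{j2})/\sqrt2\le\|R_j\|$ has mean $4/\sqrt\pi>2.25$ and standard deviation at most $(4-8/\pi)^{1/2}<1.21$. By Cantelli's inequality, each $j$ is good with probability at least $1/2$, independently of the others. By Hoeffding's inequality, the number $D'$ of good indices is at least $D/4$, except with probability at most $\mathrm e^{-D/8}<0.019$.

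In \eqref{eq:var}, put weight $\sqrt2/(gD')$ on each main-task evaluation that belongs to a good index. The residual is the main-task functional $-\sum_{j\text{ good}}v_j/D'$. The $v_j$ are orthogonal and $\Sigma'_{11}=1$, so on $\{D'\ge D/4\}$
\begin{equation}\label{eq:small}
\sigma^2_{\Sigma',N}(x_0,1)\le\frac1{gD'}+\frac2{gD'}\le\frac{60}N .
\end{equation}

\paragraph{The estimation error is large}
Let $\xi=f_1(x_0)\sim\mathcal N(0,1)$. The index $\tau$, the variable $\xi$ and the stage-1 data are mutually independent. Given all three, the other coordinates of $c_1$ have law $\mathcal N(Y_\tau/4,\frac78I)$. For good $j$, let $\bar y_j$ be the average of its $g$ observations. Then
\[
U_j:=\sqrt2\,\bar y_j-\tfrac14v_j^TY_3=\xi+\mathbf 1_{\{\tau=2\}}\big(\tfrac14+r_j\big)+\zeta_j,\qquad r_j=\tfrac14(v_j^TW-1),
\]
where, conditionally, the $\zeta_j$ are independent centered Gaussians with variance $\frac7{8g}+\frac2g=\frac{23}{8g}$. The deviations from the averages and the observations at the origin are independent noise. The data are thus equivalent to stage 1, the $U_j$, and this noise.

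Consider the idealized experiment in which every $r_j$ is replaced by $0$. Gaussians with covariance $\varsigma^2I$ whose means differ by a vector $r$ are within $\|r\|/(2\varsigma)$ in total variation. By \eqref{eq:round}, $\mathbb E\sum_jr_j^2\le\pi^2D/(2N^2)$. The real and idealized joint laws of $(\tau,\xi,\D_N)$ therefore differ in total variation by at most
\[
\frac12\Big(\frac{8g}{23}\cdot\frac{\pi^2D}{2N^2}\Big)^{1/2}<\frac{0.132}{\sqrt{Dg}}<0.024 .
\]

In the idealized experiment, the data are conditionally independent of $\tau$ given $\xi'=\xi+\frac14\mathbf 1_{\{\tau=2\}}$. A test for $\tau$ based on $(\xi',\D_N)$ must therefore distinguish $\mathcal N(0,1)$ from $\mathcal N(1/4,1)$, and it errs with probability at least $\Phi(-1/8)>0.45$. The test that selects $\tau=2$ if and only if $\xi'-\hat f>1/8$ is correct whenever $|\xi-\hat f|<1/8$. So $|\xi-\hat f|\ge1/8$ has idealized probability greater than $0.45$.

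Returning to the real experiment, both $|\xi-\hat f|\ge1/8$ and \eqref{eq:small} hold with probability at least $0.45-0.024-0.019>0.4$. On that event, either $\bar\beta\ge N/3840$, or
\[
\bar\beta^{1/2}\sigma_{\Sigma',N}(x_0,1)<1/8\le|\xi-\hat f| .
\]
This proves the theorem. \qed

\end{document}
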